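\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\WMG}{\textsf{WMG}\xspace}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\nn}[1]{\langle #1\rangle}

\begin{document}

\title{Shallow decision trees for simple games with small-weight\\ intersection and union representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that a simple game with $n$ players is both an intersection and a union of at most $s$ weighted majority games, with integer weights at most $W$. We prove that every coalition can be decided exactly by $\mathrm{polylog}(nsW)$ adaptively chosen weighted votes. The bound on the weights cannot be dropped: some games with $O(s^4)$ players have dimension and codimension at most $s$, but need $\Omega(s/\log s)$ votes. When both representations are given with unary weights, the exact Banzhaf and Shapley--Shubik indices, equivalence and weightedness can be computed in expected quasi-polynomial time. For self-dual games one such representation is enough.

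\medskip
\noindent
\textbf{Keywords:} Simple games, Dimension, Codimension, Linear decision trees, Power indices\\
\textbf{MSC:} 91B12, 91A12, 68Q25
\end{abstract}

\section{Introduction and preliminaries}

We study the simple games that have a short description as an intersection of weighted games and also a short description as a union. Kurz, Molinero, Olsen and Serna~\cite{KMOS} showed that one description can be exponentially longer than the other, and that basic questions are hard when only one is given. Here we ask what follows from having both.

A \emph{simple game} $\Gamma=(N,\cW)$ consists of the players $N=\{1,\dots,n\}$ and a family $\cW$ of \emph{winning} coalitions that is closed under supersets, with $\emptyset\notin\cW$ and $N\in\cW$. We identify coalitions with vectors $x\in\{0,1\}^n$. In the \emph{weighted majority game} (\WMG) $[q;w]$, where $w\ge0$, the coalition $x$ wins iff $w\cdot x\ge q$. In the \emph{dual} game $\Gamma^*$ a coalition wins iff its complement loses in $\Gamma$. A \emph{double representation} is an identity
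\[
\Gamma=\Gamma_1\cap\dots\cap\Gamma_d=\Gamma'_1\cup\dots\cup\Gamma'_c
\]
in which all $\Gamma_i$ and $\Gamma'_j$ are \WMG{}s with integer weights and quotas. Its \emph{size} is $s=c+d$, and its \emph{weight} $W$ is the largest value of $q+\sum_lw_l$ among these games. The least possible $d$ is the \emph{dimension} of $\Gamma$~\cite{TZ}, and the least possible $c$ is its \emph{codimension}~\cite{FM}.

A \emph{\WMG tree} is a binary tree with a \WMG on $N$ at each inner node and an outcome at each leaf. A coalition starts at the root and branches according to whether it wins the current game. These are the linear decision trees with Boolean inputs and nonnegative weights.

In a double representation, every outcome is certified by a single weighted vote, but which vote does so depends on the coalition. Our main result says that, for small weights, a few votes also suffice to \emph{find} the outcome. Logarithms are to base two.

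\begin{theorem}\label{thm:main}
There is a constant $C$ such that every simple game with $n$ players and a double representation of size $s$ and weight $W$ is computed by a \WMG tree of depth at most $\log^C(2nsW)$, with integer weights at most $2^{\log^C(2nsW)}$. A Las Vegas algorithm builds the tree from the representation in expected time $2^{O(\log^C(2nsW))}$.
\end{theorem}

For unrestricted weights, evaluating the given games one by one can be nearly optimal.

\begin{theorem}\label{thm:lower}
For infinitely many $s$ there is a simple game with $O(s^4)$ players, and with dimension and codimension at most $s$, for which every \WMG tree has depth $\Omega(s/\log s)$, even if the tree uses arbitrary real weights.
\end{theorem}

These are proved in Sections~\ref{sec:small} and~\ref{sec:large}. Section~\ref{sec:comp} derives the algorithmic consequences. Our exponent $C$ is in the hundreds, so the results are asymptotic. One short representation alone does not give a shallow tree.

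\begin{example}
Take $2m$ players in $m$ pairs, and let a coalition win iff it meets every pair. This game is an intersection of $m$ \WMG{}s with weights $0$ and $1$, and it has codimension $2^{m-1}$~\cite{KMOS}. After negating the inputs it becomes set disjointness. By the randomized communication bounds of~\cite{Nisan,Razborov}, its \WMG trees have depth $\Omega(m/\log m)$.
\end{example}

Earlier work on dimension treats its growth~\cite{OS,Kurz}, its complexity~\cite{DW,EGGW,KMOS} and its value for real voting rules~\cite{LMS}. The results closest to Theorem~\ref{thm:main} come from complexity theory. Ehrenfeucht and Haussler~\cite{EH} proved that a function with a short DNF and a short CNF has an ordinary decision tree of quasi-polynomial size. Chattopadhyay \emph{et al.}~\cite{CDMRS} turn such a tree into one of polylogarithmic depth that queries conjunctions and disjunctions. Together these cover the case where the $\Gamma'_j$ and the duals of the $\Gamma_i$ are unanimity games. That route is closed for general \WMG{}s, since simple majority already needs an ordinary tree of exponential size. Aho, Ullman and Yannakakis~\cite{AUY} proved the analogous statement for two-party communication, where a message may be any function of one party's input. Kane, Lovett and Moran~\cite{KLM} locate a real point among $s$ hyperplanes with $O(n\log(nW)\log s)$ linear queries, which for Boolean inputs is more than $n$. For general double representations we know of no earlier depth bound substantially better than the trivial $\min\{n,c,d\}$.

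Several ingredients are borrowed. Discarding inequalities by inference from earlier answers is the strategy of~\cite{AUY,KLM}. Lemma~\ref{lem:round} finds lattice points by Fourier inversion, in the spirit of~\cite{KLP}. Lemma~\ref{lem:tilt} uses the random bins and signs of~\cite{CCF}. Section~\ref{sec:large} uses Tseitin's parity constraints on expanders~\cite{Urquhart}, composed with inner products as in~\cite{SZ}. We also need the following form of linear programming sensitivity.

\begin{lemma}[{\cite[Theorem 10.5]{Schrijver}}]\label{lem:sens}
Let $A$ be an integer matrix with $n$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Aw\le b$ and the system $Aw'\le b'$ is solvable, then it has a solution with $\|w-w'\|_\infty\le n\Delta\|b-b'\|_\infty$.
\end{lemma}

\section{Games with small weights}\label{sec:small}

We describe the tree as a procedure that examines an unknown coalition $x$. It keeps a polytope containing $x$, and a potential that measures how far the given inequalities reach into this polytope. We list four conditions on a fractional point, each of whose violations suggests a useful query. The central step, Lemma~\ref{lem:key}, shows that every relevant fractional point violates one of them. Linear programming duality and a binary search then find a query that is useful for $x$ itself.

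\subsection{States and lattice points}

Let $\lambda=\max\{\lambda_0,\lceil\log(2nsW)\rceil\}$, where $\lambda_0$ is a sufficiently large absolute integer constant. Put
\[
d_0=\lambda^3,\quad \kappa=\lambda^7,\quad \delta=\lambda^{-8},\quad T=\lambda^{75},\quad \varepsilon=\lambda^{-76},\quad K=\lambda^{200},\quad \gamma=2^{-\lambda^{17}}.
\]
We write $\nn t$ for the distance from $t$ to $\Z$, $w_A$ for the restriction of $w$ to $A$, and $uw$ for the coordinatewise product. In scalar products, vectors are extended by zeros. Bounds on entries refer to absolute values.

A \emph{measurement} finds $u\cdot x$ for an integer vector $u$ with entries $2^{\lambda^{O(1)}}$. Binary search on the positive and negative parts of $u$ does this with $\lambda^{O(1)}$ \WMG{}s. So it suffices to decide $x$ with $\lambda^{O(1)}$ measurements.

A game $[q;w]$ of the union gives the \emph{certificate} $g(y)=w\cdot y-q$ of \emph{colour} $1$. A game of the intersection gives the certificate $g(y)=q-1-w\cdot y$ of colour $0$. A point $y$ \emph{satisfies} $g$ if $g(y)\ge0$. Every coalition satisfies some certificate, and no coalition satisfies certificates of both colours. Monotonicity will play no further role.

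A \emph{state} of the procedure consists of:
\begin{itemize}
\item a set $F$ of \emph{free} players, such that $x_l$ is known for $l\notin F$;
\item a list of at most $400\lambda$ \emph{primary vectors} in $\Z^N$, with entries at most $2n^2$;
\item a set of \emph{live} certificates, which includes all those satisfied by $x$.
\end{itemize}
Initially $F=N$, the list is empty and all certificates are live. The two sets only shrink and the list only grows. We verify the bound $400\lambda$ at the end of the section.

Let $V_0$ be the real span of the primary vectors. Call a subspace of $\R^F$ \emph{saturated} if it contains every integer vector within $\ell_\infty$-distance $\delta$ of it. Intersections of saturated spaces are saturated. Let $V$ be the smallest saturated space that contains the restriction of $V_0$ to $F$.

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item[(a)] $V$ has dimension less than $d_0$, and it has an integer basis with entries at most $2^{2d_0}$.
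\item[(b)] Let $\rho>0$ and let $l_1,\dots,l_t$ be players. Suppose that, for each $i$, the vector $\varphi^i$ belongs to the space $V$ of some state of a fixed run, that $l_i,\dots,l_t$ are free in this state, and that
\[
\nn{\varphi^i_{l_i}}>\rho,\qquad \nn{\varphi^i_{l_j}}\le\delta\rho\quad\text{for } j>i.
\]
Then $t<d_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\varphi,\psi$ \emph{separated} if $\nn{\varphi_l-\psi_l}>1/8$ for some $l$. Suppose there are $k\ge1$ primary vectors. Reduce the coefficients of their linear combinations modulo $1$, and cut $[0,1)^k$ into cubes of side $1/(16kn^2)$. Two combinations from the same cube are not separated, and there are $2^{O(\lambda^2)}$ cubes. Hence
\begin{equation}\label{eq:pack}
V_0\text{ does not contain $2^{d_0}$ pairwise separated vectors.}
\end{equation}
This is also clear for $k=0$.

(a) Start with a basis chosen from the restricted primary vectors. While its span is not saturated, append an integer vector $u=\sum t_iu_i+e$ outside the span, where the $u_i$ form the current basis and $\|e\|_\infty\le\delta$. This process ends with $V$. We may assume $0\le t_i<1$, so each step at most doubles $\sum\|u_i\|_\infty$. Initially this sum is at most $2^{d_0}$.

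Modulo $\Z^F$, every real multiple of $u$ equals $tu$ with $0\le t<1$, which is within $\delta$ of the previous span. So after $j$ steps every vector of the span agrees on $F$ with a vector of $V_0$, modulo $1$ and up to $j\delta$. Suppose the dimension reaches $d_0$. At that moment $j\le d_0$, and the span projects onto some $d_0$ coordinates. It therefore contains vectors realizing all of $\{0,1/2\}^{d_0}$ there. Their approximations in $V_0$ contradict~\eqref{eq:pack}. This proves (a), and it shows that every vector of $V$ has such an approximation up to $d_0\delta$.

(b) Multiply $\varphi^i$ by the integer $\lfloor1/(2\nn{\varphi^i_{l_i}})\rfloor\le1/\rho$, and approximate the result by $\psi^i$ in the space $V_0$ of the latest state involved. Then $\nn{\psi^i_{l_i}}\ge1/4-d_0\delta$, and $\nn{\psi^i_{l_j}}\le(d_0+1)\delta$ for $j>i$. Suppose $t\ge d_0$. Consider the sums of the $\psi^i$ over two different subsets of $\{1,\dots,d_0\}$, and let $j$ be the largest index in exactly one of them. Modulo $1$, the sums differ at $l_j$ by at least $1/4-O(d_0^2\delta)>1/8$. This contradicts~\eqref{eq:pack}.
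\end{proof}

In every state we measure a basis of $V$. We then know the polytope
\[
Q=\{w\in[0,1]^n:\ w_l=x_l\ (l\notin F),\ \ \varphi\cdot w=\varphi\cdot x\ (\varphi\in V)\}.
\]
It can only shrink during the run. Indeed, the vectors whose restriction to the new set $F$ lies in the new $V$ form a saturated space, and this space contains the old $V$.

Call $\varphi\in V$ \emph{large} if $\nn{\varphi_l}>\delta$ for some $l$, and put $E(\varphi)=\{l\in F:\nn{\varphi_l}>\delta^2\}$.

\begin{lemma}\label{lem:round}
Let $w\in[0,1]^n$ agree with $x$ outside $F$. Suppose that $w+e$ satisfies the equations of $Q$ for some $e$ with $\|e\|_1\le2d_0$, and that
\[
\sum_{l\in F}w_l(1-w_l)\nn{\varphi_l}^2\ge\kappa\quad\text{for every large }\varphi.
\]
Let $X\in\{0,1\}^n$ have independent coordinates and mean $w$. Then $\Pr[X\in Q]\ge2^{-4\lambda^6}$.
\end{lemma}

\begin{proof}
Put $\chi(t)=\exp(2\pi\mathrm it)$. Let $u_1,\dots,u_k$ be the basis from Lemma~\ref{lem:V}, and write $\varphi=\sum t_iu_i$. Then
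\[
\Pr[X\in Q]=\int_{[0,1]^k}\E\,\chi(\varphi\cdot(X-x))\,dt.
\]
Let $\theta$ be $\varphi$ minus a nearest integer vector, and let $\sigma=\sum w_l(1-w_l)\theta_l^2$. We have $|1-p+p\chi(t)|^2=1-4p(1-p)\sin^2\pi t$. So the integrand has modulus at most $\exp(-8\sigma)$.

Suppose $\sigma<\kappa$. Then $\varphi$ is not large, so $\|\theta\|_\infty\le\delta$, and $\theta\in V$ by saturation. The integrand thus equals $\chi(-\theta\cdot e)\prod_l\E\chi(\theta_l(X_l-w_l))$. The $l$-th factor has real part at least $1/2$. Its imaginary part is $O(w_l(1-w_l)|\theta_l|^3)$, because $X_l-w_l$ has mean zero. The total argument is therefore $O(\delta d_0+\delta\kappa)=O(1/\lambda)$, and the real part of the integrand is positive.

If all $t_i\le2^{-3d_0}$, then $|\varphi\cdot(X-x)|\le1/8$ always, and the real part is at least $1/2$. Hence the integral is at least $2^{-3d_0^2-1}-\exp(-8\kappa)\ge2^{-4\lambda^6}$.
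\end{proof}

\subsection{Making progress}

We always discard the certificates with $\max_Qg<0$. For a live $g$ and $w\in Q$, put
\[
D_g=\tfrac12+\max_Qg,\qquad v_g(w)=\big(\max_Qg-g(w)\big)/D_g.
\]
Since $g$ has integer coefficients,
\begin{equation}\label{eq:sat}
\text{a coalition $w\in Q$ satisfies $g$}\iff v_g(w)<1.
\end{equation}
By linear programming duality there is $\varphi\in V$ such that $g(w)-\varphi\cdot w$ has the same maximum on $Q$ as on the box $\{w\in[0,1]^n:w_l=x_l\ (l\notin F)\}$. Consequently
\[
v_g(w)=\sum_{l\in F}v_{g,l}(w_l)\qquad(w\in Q),
\]
where each $v_{g,l}(t)$ is a nonnegative multiple of $t$ or of $1-t$. Fix such an expression. For $A\subseteq F$ and $w\in[0,1]^A$, let $v_g(w)$ denote the corresponding sum over $A$.

Let $\Phi_b$ be the sum of $D_g$ over the live certificates of colour $b$. It never increases, and it is either $0$ or in $[1/2,2sW]$. When $\Phi_b=0$ the outcome is $1-b$, and the procedure stops. From now on assume $\Phi_0,\Phi_1>0$. A \emph{random} $g$ of colour $b$ is a live certificate drawn with probability $D_g/\Phi_b$. If a change of state gives $v_g\ge\beta_g\ge0$ on the new polytope, then $\Phi_b$ is multiplied by at most $1-\E_g\min\{1,\beta_g\}$.

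To \emph{fix} a player is to learn $x_l$ and remove $l$ from $F$. There are three kinds of \emph{progress}:
\begin{enumerate}
\item[(P1)] fixing all players of $E(\varphi)$ for a large $\varphi$;
\item[(P2)] appending two primary vectors, so that some $\Phi_b$ is multiplied by at most $1-1/120$;
\item[(P3)] multiplying some $\Phi_b$ by at most $1-\varepsilon$, with no new primary vector.
\end{enumerate}

The value $j\in\{0,1\}$ of a free player $l$ is \emph{cheap} if $\E_g\min\{1,v_{g,l}(j)\}\le\varepsilon$ for both colours. Otherwise it is \emph{expensive}. One measurement counts the expensive values taken by $x$. If there are any, binary search finds one, and fixing that player gives (P3). Otherwise $x$ lies in
\[
Q^*=\{w\in Q:\ w_l=1-j\text{ whenever the value $j$ of $l$ is expensive}\}.
\]

A \emph{sketch} is an integer matrix $S$ with $n$ columns, at most $\lambda^{13}$ rows and entries at most $2^{4d_0}$. For $z\in Q$ put
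\[
m_g(S,z)=\min\{v_g(w):w\in Q,\ Sw=Sz\}.
\]
This is a convex function of $Sz$. Consider the following conditions on $z\in Q^*$, where the last three are required for both colours.
\begin{enumerate}
\item[(C1)] $\sum_{l\in E(\varphi)}\min\{z_l,1-z_l\}\ge K$ for every large $\varphi$.
\item[(C2)] $\Pr_g[v_g(o)>1/10]\le1/10$ whenever $A\subseteq F$, $o\in\{0,1\}^A$ consists of cheap values, and $\|z_A-o\|_1\le3T$.
\item[(C3)] $\Pr_g[m_g(S,z)>1/2]\le1/10$ for every sketch $S$ with two rows and entries at most $2n^2$.
\item[(C4)] $\Pr_g[m_g(S,z)>2]\le1/600$ for every sketch $S$.
\end{enumerate}

\begin{lemma}\label{lem:test}
Suppose that $z\in Q^*$ violates one of (C1)--(C4). Then there is a possibly empty polytope $\cC_z\subseteq Q$, at $\ell_\infty$-distance at least $\gamma$ from $z$, such that $\lambda^{O(1)}$ measurements give progress whenever $x\notin\cC_z$.
\end{lemma}

\begin{proof}
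On the cube, the $\ell_1$-distance to a fixed $0/1$ vector is an affine function.

If (C1) fails for $\varphi$, let $A=E(\varphi)$ and let $o\in\{0,1\}^A$ be nearest to $z_A$. Take $\cC_z=\{w\in Q:\|w_A-o\|_1\ge K+1\}$, which has distance at least $1/n$ from $z$. If $x\notin\cC_z$, then $x_A$ differs from $o$ in at most $K$ places. We find them by binary search and fix $A$. This is (P1).

If (C2) fails, do the same with its $A$ and $o$, and with $3T$ in place of $K$. We have $v_g(o)\le v_g(x_A)+\sum_{l:x_l\ne o_l}v_{g,l}(o_l)$. Hence $\E_g\min\{1,v_g(x_A)\}\ge1/100-3T\varepsilon\ge\varepsilon$, and fixing $A$ gives (P3).

If (C3) or (C4) fails for a sketch $S$ with $r$ rows, put $(\beta,p)=(1/4,1/10)$ or $(1,1/600)$, respectively. Call an integer vector of the form $Sw$, with $w\in Q$, \emph{unhelpful} if $\Pr_g[m_g(S,w)>\beta]<p/(r+1)$. Let $\cC_z$ consist of those $w\in Q$ for which $Sw$ is in the convex hull of the unhelpful vectors. By Carath\'eodory's theorem and convexity, every $w\in\cC_z$ has $\Pr_g[m_g(S,w)>\beta]<p$. So some $g$ has $m_g(S,w)\le\beta$ and $m_g(S,z)>2\beta$.

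The system defining $m_g$ has subdeterminants $2^{O(\lambda^{16})}$, and $v_g$ is $2W$-Lipschitz on $Q$ for the $\ell_\infty$-norm. By Lemma~\ref{lem:sens}, $m_g(S,\cdot)$ is $2^{O(\lambda^{16})}$-Lipschitz. Hence $\|w-z\|_\infty\ge\gamma$.

If $x\notin\cC_z$, then $\Pr_g[m_g(S,x)>\beta]\ge p/(r+1)$. In case (C3), appending the two rows gives (P2). In case (C4), measure $Sx$ and discard every $g$ with $m_g(S,x)>1$. By~\eqref{eq:sat}, $x$ satisfies none of these, and we get (P3).
\end{proof}

\subsection{Every point violates a condition}

In this subsection $z\in Q^*$ is fixed. Replacing a coordinate $w_l$ by $1-w_l$ preserves all the notions above, so we assume that $z_l\le1/2$ for all $l\in F$. We first show that (C4) controls small tilts of $z$ as well as $z$ itself.

\begin{lemma}\label{lem:tilt}
Suppose that $z$ satisfies (C4). Let $B\subseteq F$, and let $U\subseteq\R^B$ be generated by at most $d_0+1$ integer vectors with entries at most $2^{2d_0}$. For either colour, a random $g$ has the following property with probability at least $9/10$. For every $\eta\in U$ with $\|\eta\|_\infty\le1/40$ and $\sum_Bz_l\eta_l^2\le\lambda^8$, there is $w\in[0,1]^B$ such that
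\[
v_g(w)\le4\quad\text{and}\quad u\cdot w=u\cdot(z_B+\eta z_B)\ \text{ for all }u\in U.
\]
\end{lemma}

\begin{proof}
Give each $l\in B$ a uniform sign $\sigma_l$ and one of $M=\lambda^9$ bins, uniformly and independently. Let $S$ be the random sketch with the following rows: the generators; their pairwise products, including squares; and, for each bin and each generator $u$, the restriction of $\sigma u$ to that bin. The only consequence of (C4) that we use is
\begin{equation}\label{eq:avg}
\Pr_{S,g}[m_g(S,z)>2]\le1/300.
\end{equation}
By Markov's inequality, $\Pr_S[m_g(S,z)>2]\le1/30$ holds with probability at least $9/10$ over $g$. Fix such a $g$, and restrict all vectors to $B$. Fix $\eta$ as in the statement and $a\in U$, and put
\[
G=\max\{a\cdot(w-z):w\in[0,1]^B,\ v_g(w)\le4\}.
\]
By the separation theorem it is enough to prove $a\cdot(\eta z)\le G$.

Fix a point $w^\circ$ with $v_g(w^\circ)\le2$ that has the same scalar products as $z$ with the generators and their products. Moving each $w^\circ_l$ by $\min\{w^\circ_l,1-w^\circ_l\}$, in either direction, at most doubles $v_g$. Therefore
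\begin{equation}\label{eq:frac}
\sum_l|a_l|\min\{w_l^\circ,1-w_l^\circ\}\le G.
\end{equation}
Next let $w$ be any point with $v_g(w)\le2$ and $a\cdot w=a\cdot z$. In each coordinate take whichever of $w_l,w_l^\circ$ is better for $a$. The resulting point has $v_g\le4$, so
\begin{equation}\label{eq:close}
\sum_l|a_l||w_l-w_l^\circ|\le2G.
\end{equation}

Put $b=a(w^\circ-z)$ and $Y=\sum_I|\sum_{l\in I}\sigma_lb_l|$, where $I$ runs over the bins. When $m_g(S,z)\le2$, we may replace $z$ in each inner sum by a single point $w$ as in~\eqref{eq:close}. Thus $\Pr[Y>2G]\le1/30$. Resampling the sign and bin of $l$ changes $Y$ by at most $2|b_l|$, so the Efron--Stein inequality gives $\operatorname{Var}Y\le2\|b\|_2^2$. Khintchine's inequality gives $\E Y\ge\E|\sigma\cdot b|\ge\|b\|_2/\sqrt3$. So $\E Y^2\le7(\E Y)^2$. If $b\ne0$, the Paley--Zygmund inequality now gives $\Pr[Y>\E Y/2]\ge1/28$. In all cases $\E Y\le4G$.

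Let $J=\{l:w_l^\circ>3/4\}$. Put $\omega_l=40|\eta_l|\operatorname{sign}b_l$ for $l\in J$, and $\omega_l=0$ otherwise. Then $|\omega_l|\le1$. Since $\sum\eta_l^2w_l^\circ=\sum\eta_l^2z_l\le\lambda^8$, we also have $\sum\omega_l^2\le M$. It follows that
\begin{align*}
4G\ \ge\ \E Y&\ge\E\sum_I\Big(\sum_{l\in I}\sigma_lb_l\Big)\sin\Big(\sum_{l\in I}\sigma_l\omega_l\Big)\\
&=\sum_lb_l\sin\omega_l\prod_{j\ne l}\Big(1-\frac{1-\cos\omega_j}M\Big)\ \ge\ \frac25\sum_l|b_l\omega_l|.
\end{align*}
Hence $\sum_J|b_l\eta_l|\le G/4$. On $J$ we have $w_l^\circ\le3(w_l^\circ-z_l)$, and outside $J$ we have $w_l^\circ\le3\min\{w_l^\circ,1-w_l^\circ\}$. Together with~\eqref{eq:frac}, this gives
\[
a\cdot(\eta z)=\sum_la_l\eta_lw_l^\circ\le\tfrac34G+\tfrac3{40}G\le G.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
No point $z\in Q^*$ satisfies all of (C1)--(C4).
\end{lemma}

\begin{proof}
Suppose that $z$ does. We construct a coalition that satisfies certificates of both colours. All points below agree with $x$ outside $F$, and we omit those coordinates.

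\smallskip\noindent
\emph{Step 1: a certificate near $z$.}
By (C1), Lemma~\ref{lem:round} applies to $w=z$. Every coalition satisfies a certificate. So for some certificate $h$, the event $\{X\in Q,\ h(X)\ge0\}$ has probability at least $2^{-4\lambda^6}/s\ge\exp(-\kappa)$. Let $y$ be the mean of $X$ conditioned on this event. Then $y\in Q$, $h(y)\ge0$, and $y$ vanishes wherever $z$ does.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. The $l$-th of these is at least $(y_l-z_l)^2/(2\max\{y_l,z_l\})$. Hence
\[
\sum_{l:z_l>0}(y_l-z_l)^2/\max\{y_l,z_l\}\le2\kappa.
\]
Splitting the players according to whether $|y_l-z_l|\le z_l/2000$, we get
\[
y=z+\xi z+e,\qquad\|\xi\|_\infty\le\tfrac1{2000},\qquad\sum z_l\xi_l^2=O(\kappa),\qquad\|e\|_1=O(\kappa).
\]

\smallskip\noindent
\emph{Step 2: a margin for $h$.}
Let $y'$ maximize $h$ over the points of $Q$ that vanish wherever $z$ does and have $\ell_1$-distance at most $T$ from $y$. We may assume that $y'_l\in\{0,1,y_l\}$ for all but $d_0+1$ players. Otherwise we can move the exceptional coordinates, preserving $h$, the distance and the equations of $Q$, until one of them stops being exceptional.

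Take Lagrange multipliers for the equations of $Q$, and a multiplier $\tau\ge0$ for the distance. We obtain $a\in\R^F$ such that $h(w)-h(w')=a\cdot(w-w')$ on $Q$, and such that $y'$ maximizes $a\cdot w-\tau\|w-y\|_1$ over all $w\in[0,1]^F$ vanishing wherever $z$ does. Moreover $\tau=0$ or $\|y'-y\|_1=T$. Put $A=\{l\in F:y'_l\in\{0,1\}\}$ and $o=y'_A$. Comparing $y'$ with $y$, and varying one coordinate at a time, gives
\begin{equation}\label{eq:margin}
h(y')\ge\tau T,\qquad|a_l|\le\tau\quad(l\in F\setminus A).
\end{equation}
For $l\in A$ we have $|\xi_lz_l|\le z_l/2\le|o_l-z_l|/2$. Hence
\[
\textstyle\sum_Az_l\le\|z_A-o\|_1\le2(T+\|e\|_1)\le3T.
\]
Since $z\in Q^*$ and $z\le1/2$, an expensive value can only be the value $1$ of a player with $z_l=0$. So $o$ consists of cheap values, and both values of every player in $F\setminus A$ are cheap.

\smallskip\noindent
\emph{Step 3: a reservoir for the final rounding.}
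We build $R\subseteq F\setminus A$ in $4\kappa\delta^{-6}$ stages. Within a stage, repeat the following while possible. Find $\varphi\in V$ that has $\nn{\varphi_l}\le\delta^3$ at all players picked in this stage, and $\nn{\varphi_l}>\delta^2$ at some $l\in F\setminus(A\cup R)$. Add that $l$ to $R$. By Lemma~\ref{lem:V}(b), applied in reverse order, a stage picks fewer than $d_0$ players. So $|R|\le4\lambda^{58}$.

By (C1), no set $E(\varphi)$ with $\varphi$ large is contained in $A\cup R$. Thus a large $\varphi$ has $\nn{\varphi_l}>\delta^3$ at a player of every stage, and
\begin{equation}\label{eq:res}
\textstyle\frac14\sum_{l\in R}\nn{\varphi_l}^2\ge\kappa\quad\text{for every large }\varphi.
\end{equation}
Let $B=F\setminus(A\cup R)$. Scaling a nonzero $\varphi\in V$ to $\|\varphi\|_\infty=1/2$ and using (C1) again, we get
\begin{equation}\label{eq:spread}
\textstyle\sum_{l\in B_\varphi}z_l\ge K/2,\quad\text{where }B_\varphi=\{l\in B:|\varphi_l|\ge\delta^2\|\varphi\|_\infty\}.
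\end{equation}

\smallskip\noindent
\emph{Step 4: a target point.}
We write points by their parts on $A$, $R$ and $B$. The point $t'=(o,\frac12,z_B+\xi_Bz_B)$ has $\|t'-y'\|_1\le5\lambda^{58}$. There is $\Delta\in\R^B$ with
\[
\|\Delta\|_1\le5\lambda^{74},\qquad|\Delta_l|\le10\lambda^{74}z_l/K,\qquad\varphi\cdot\Delta=\varphi\cdot(y'-t')\quad(\varphi\in V).
\]
Indeed, given $\varphi\ne0$, distribute the mass $5\lambda^{74}$ over $B_\varphi$ in proportion to $z$, with the signs of $\varphi$. By~\eqref{eq:spread} this vector meets the first two requirements. Its scalar product with $\varphi$ is at least $5\lambda^{58}\|\varphi\|_\infty\ge\varphi\cdot(y'-t')$. The separation theorem then gives $\Delta$.

For $l\in B$, let $\eta^\circ_l$ be $\xi_l+\Delta_l/z_l$ rounded towards zero to a multiple of $1/n$. Put $t=(o,\frac12,z_B+\eta^\circ z_B)$. Then
\[
\|\eta^\circ\|_\infty\le\tfrac1{1000},\qquad\textstyle\sum_Bz_l(\eta_l^\circ)^2=O(\kappa),\qquad\|t-y'\|_1\le6\lambda^{74}.
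\]
Moreover $t$ is within $\ell_1$-distance $1$ of $t'+\Delta$, which satisfies the equations of $Q$.

\smallskip\noindent
\emph{Step 5: a certificate of the other colour.}
Put $(\varphi,\psi)=\sum_Bz_l\varphi_l\psi_l$. By~\eqref{eq:spread},
\begin{equation}\label{eq:lev}
\|\varphi\|_\infty^2\le2\lambda^{-168}(\varphi,\varphi)\qquad(\varphi\in V).
\end{equation}
Write $a_B=\varphi_B+a^\perp$, where $\varphi\in V$ and $a^\perp$ is orthogonal to $V$ for this inner product. As $(\varphi,\varphi)\le(a,a)\le n\tau^2$, we have $\|a^\perp\|_\infty\le2n\tau$. So there is $u^*\in\Z^B$, with entries at most $2n^2$, such that $\|a^\perp-\tau u^*/n\|_\infty\le\tau/n$.

Let $S$ have two rows: $u^*$, and the $\pm1$ vector on $A$ that determines $\|w_A-o\|_1$. Let $U$ be generated by $u^*$, $n\eta^\circ$ and the basis of $V$ restricted to $B$. Choose a live $g$, of the colour opposite to that of $h$, that satisfies the conclusion of Lemma~\ref{lem:tilt} for $U$ and also
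\[
v_g(o)\le\tfrac1{10},\qquad\sum_{l\in R}\big(v_{g,l}(0)+v_{g,l}(1)\big)\le\tfrac1{10},\qquad m_g(S,z)\le\tfrac12.
\]
This is possible because each of the four requirements fails with probability at most $1/10$. For the three displayed ones, use (C2), the bound $20|R|\varepsilon$ from Markov's inequality, and (C3).

\smallskip\noindent
\emph{Step 6: imitating the target at low cost for $g$.}
Let $w^0\in Q$ attain $m_g(S,z)$. Then $u^*\cdot(w^0-z)=0$ and $\|w^0_A-o\|_1\le3T$. In particular $\|(w^0-z)_{A\cup R}\|_1\le7T$. Define $\psi\in V$ by requiring $(\varphi,\psi)=\varphi\cdot(z-w^0)_B$ for all $\varphi\in V$. Since $z,w^0\in Q$,
\[
(\psi,\psi)=\psi\cdot(w^0-z)_{A\cup R}\le7T\|\psi\|_\infty.
\]
With~\eqref{eq:lev} this gives $\|\psi\|_\infty\le14\lambda^{-93}$ and $(\psi,\psi)\le1$. So Lemma~\ref{lem:tilt} applies to $\eta=20\eta^\circ+19\psi_B$, and yields a point $w^1\in[0,1]^B$. Put $w=(19w_B^0+w^1)/20$. Then $v_g(w)\le7/10$, and on $B$ we have
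\[
w-t=\tfrac{19}{20}(w^0-z+\psi z)+\tfrac1{20}(w^1-z-\eta z).
\]
Both brackets have scalar product zero with every vector of $V$. Also $a^\perp\cdot(\psi z)=0$. The vectors $w^0-z$ and $w^1-z-\eta z$ have entries in $[-1,1]$ and scalar product zero with $u^*$. Therefore
\begin{equation}\label{eq:match}
\varphi\cdot(w-t_B)=0\quad(\varphi\in V),\qquad|a\cdot(w-t_B)|\le\tau.
\end{equation}

\smallskip\noindent
\emph{Step 7: rounding.}
Consider the points of $[0,1]^B$ that have the same value of $v_g$ as $w$, and the same scalar products with $V$ and $a$. A vertex of this polytope has at most $d_0+1$ fractional coordinates. Round each of them in a direction that does not increase $v_g$, and call the result $\bar w$. By~\eqref{eq:res}, \eqref{eq:match} and Step~4, the point $(o,\frac12,\bar w)$ meets the hypotheses of Lemma~\ref{lem:round}. So $Q$ contains a coalition $X=(o,X_R,\bar w)$.

We have $v_g(X)\le\frac1{10}+\frac1{10}+\frac7{10}<1$, so $X$ satisfies $g$ by~\eqref{eq:sat}. The points $X$, $t$ and $y'$ agree on $A$. Hence~\eqref{eq:margin} and~\eqref{eq:match} give
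\[
h(X)=h(y')+a\cdot(t-y')+a\cdot(X-t)\ge\tau\big(T-6\lambda^{74}-(d_0+2)-|R|\big)\ge0.
\]
Thus $X$ satisfies $h$ as well, a contradiction.
\end{proof}

\subsection{Construction of the tree}

\begin{lemma}\label{lem:search}
If $x\in Q^*$, then $\lambda^{O(1)}$ measurements find a point $z\in Q^*$ with $x\notin\cC_z$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:test} and~\ref{lem:key}, $\cC_z$ is defined for every $z\in Q^*$. Separation gives a vector $p$ with $\|p\|_1\le1$ such that $\gamma+p\cdot(w-z)\le0$ for $w\in\cC_z$. Round the $n+1$ coefficients of this affine function down to multiples of $\gamma/(4(n+1))$, and call the result $L_z$. Then $L_z\le0$ on $\cC_z$ and $L_z(z)\ge3\gamma/4$. On the cube, $L_z$ is $2$-Lipschitz and $|L_z|\le2$.

Let $z^j$ be the point of least Euclidean norm in
\[
\{w\in Q^*:L_{z^i}(w)\le\gamma/4\text{ for all }i<j\},
\]
as long as this set is nonempty. The sets are convex and nested, so
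\[
\|z^{j+1}\|_2^2-\|z^j\|_2^2\ge\|z^{j+1}-z^j\|_2^2\ge\gamma^2/16.
\]
The sequence therefore ends after $J\le16n/\gamma^2+1$ points. By the minimax theorem, some convex combination $\sum\alpha_iL_{z^i}$ exceeds $\gamma/4$ throughout $Q^*$. With $r_i=\lceil8J\alpha_i/\gamma\rceil$ we get $\sum r_iL_{z^i}>0$ on $Q^*$. So far we have used only what is known in the current state.

Now maintain an interval of indices over which the sum of the $r_iL_{z^i}(x)$ is positive. After clearing denominators, one measurement halves the interval. After $\lceil\log J\rceil$ measurements we have an index with $L_{z^i}(x)>0$, and then $x\notin\cC_{z^i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each round we look for an expensive value of $x$. If there is none, we apply Lemmas~\ref{lem:search} and~\ref{lem:test}. Either way, $\lambda^{O(1)}$ measurements give progress.

Until the procedure stops, $\Phi_0\Phi_1$ lies in $[1/4,(2sW)^2]$. So (P2) occurs at most $200\lambda$ times, which confirms inductively the bound on the number of primary vectors. Likewise (P3) occurs $O(\lambda/\varepsilon)$ times. At the $i$-th occurrence of (P1), with vector $\varphi^i$, choose a player $l_i$ with $\nn{\varphi^i_{l_i}}>\delta$. Every later $l_j$ is free at that moment and lies outside $E(\varphi^i)$. By Lemma~\ref{lem:V}(b) with $\rho=\delta$, (P1) occurs fewer than $d_0$ times. This proves the bounds on depth and weights.

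The tree has $2^{\lambda^{O(1)}}$ nodes. It remains to handle each node in expected time $2^{\lambda^{O(1)}}$. Computing $V$, checking (C1) and building $R$ only involve comparisons of $\nn{\varphi_l}$ with $\delta$, $\delta^2$ and $\delta^3$, where $\varphi=\sum t_iu_i$ and $0\le t_i\le1$. These comparisons are constant on the faces of an arrangement of $2^{O(d_0)}$ hyperplanes in dimension less than $d_0$, and we can list all faces. The probabilities and the mean $y$ in Step~1 are obtained by dynamic programming over the partial sums of $h$ and of the basis of $V$. The unhelpful vectors can be enumerated. The other objects are solutions of linear or convex quadratic programs of size $2^{\lambda^{O(1)}}$.

Finally, we must find a violated condition at a given $z$. First check (C1). If it holds, build $A$, $o$, $S$ and $U$ as in Lemma~\ref{lem:key}, and check (C2) and (C3) for these objects. If both hold, the proof of that lemma shows that~\eqref{eq:avg} fails for $U$. The random sketch of Lemma~\ref{lem:tilt} then violates (C4) with probability at least $1/600$. We sample it until it does, checking each sample by linear programming.
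\end{proof}

\section{Games with large weights}\label{sec:large}

With large weights, one equation can encode a whole system. We use this to build the games of Theorem~\ref{thm:lower}.

There is a constant $\alpha>0$ such that, for infinitely many $m$, some $3$-regular graph on $2m$ vertices has at least $\alpha|I|$ edges leaving every vertex set $I$ with $|I|\le m$. Take such a graph, call $m$ of its vertices \emph{left} and the others \emph{right}, and mark one vertex. Put $b=\lceil20/\alpha\rceil$ and $r=3(2b+1)$. Give each edge $e$ the bits $x_{e,0},\dots,x_{e,2b}$, and define, modulo $2$,
\[
p_e=x_{e,0}+\sum_{i=1}^bx_{e,2i-1}x_{e,2i},\qquad u_v=[v\text{ is marked}]+\sum_{e\ni v}p_e.
\]
The vector $u$ always has odd weight. A \emph{pattern} at $v$ is an assignment to the $r$ bits around $v$ that makes $u_v=1$. There are $s=2^{r-1}m$ left patterns and $s$ right patterns, and every $x$ matches at least one pattern.

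For each of the $s^2$ pairs $j$ of a left and a right pattern, let $t_j(x)+1$ be the total number of disagreements of $x$ with the two patterns. Then $t_j$ is affine and $t_j<2r$. Call $x$ \emph{admissible} if all $t_j(x)\ge0$, that is, if $x$ matches patterns on one side only. For each $j$ introduce $s^2$ \emph{slack bits}, and require that their sum be $t_j(x)$.

Represent every bit by two players, one for each value, and require that exactly one of the two is present. This gives $n=O(s^4)$ players. Using the players for negated bits, all requirements become equations with nonnegative integer coefficients. Treating them as digits in a large base combines them into one equation $\ell\cdot X=q$ with positive integer weights.

In the game $\Gamma_m$, a coalition $X$ wins if $\ell\cdot X>q$ and loses if $\ell\cdot X<q$. If $\ell\cdot X=q$, then $X$ encodes an admissible $x$, and it wins iff $x$ matches a left pattern. For a pattern $P$, let $1_P$ and $1_{\bar P}$ be the indicator vectors of the $r$ players that agree with it and the $r$ players that disagree with it. Checking the three cases gives
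\[
\Gamma_m=\bigcup_{P\text{ left}}[\,rq+r;\ r\ell+1_P\,]=\bigcap_{P\text{ right}}[\,rq+1;\ r\ell+1_{\bar P}\,].
\]
So $\Gamma_m$ is a simple game with dimension and codimension at most $s$.

For a function $f$ on a finite subset of $\Z^k$, let $\|f\|$ be the infimum of the total variation of the complex measures $\nu$ with $f(x)=\int\chi(\theta\cdot x)\,d\nu(\theta)$ on that subset. This norm is subadditive and submultiplicative, and integer affine substitutions do not increase it. Let $f_m$ be the function on admissible vectors that is $1$ if $x$ matches a left pattern, and $0$ otherwise.

\begin{lemma}\label{lem:upper}
If $\Gamma_m$ has a \WMG tree of depth $D$, then $\|f_m\|\le n^{O(D)}$.
\end{lemma}

\begin{proof}
Every \WMG has a representation with integer weights $2^{O(n\log n)}$~\cite{Muroga}. An interval in a cyclic group of order $L$ has Fourier $\ell_1$-norm $O(\log L)$. So the indicator of a \WMG, or of its complement, has norm $O(n\log n)$. Multiplying along paths and adding over the winning leaves shows that the indicator of $\Gamma_m$ has norm $n^{O(D)}$.

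The value $f_m(x)$ is the average of this indicator over all valid choices of slack bits. Up to a constant of modulus one, this averaging turns a character into $\chi(\theta\cdot x)\prod_jG_j(t_j(x))$. Here $G_j(t)$ is the expected product of $t$ numbers drawn without replacement from a list of $s^2$ complex numbers of modulus one. Let $\mu$ be the mean of the list. Comparing with sampling with replacement gives $|G_j(t)-\mu^t|\le t^2/s^2$.

For $t\ge0$, the numbers $\mu^t$ are the moments of a probability measure on the unit circle, namely a Poisson kernel or a point mass. The indicator of one integer has norm at most $1$. Hence $\|G_j\|\le1+8r^3/s^2$ on $\{0,\dots,2r-1\}$. The product over the $s^2$ pairs has norm $O(1)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lower}
$\|f_m\|\ge2^{m-1}$.
\end{lemma}

\begin{proof}
Let $\nu$ represent $f_m$, with total variation $\Lambda$. Given $u$ of odd weight, choose $p$ uniformly among the edge vectors that produce $u$; these exist because the graph is connected. Then choose $x$ uniformly given $p$, and put $H(u)=\int\E\chi(\theta\cdot x)\,d\nu(\theta)$. We have $H(u)=1$ if $u$ is supported on the left, and $H(u)=0$ if it is supported on the right.

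Given $p$, the mean of a character is $\prod_e(\alpha_e+\beta_e(-1)^{p_e})$. Here $|\alpha_e|\le1$, and $\beta_e$ is the correlation of $\chi(\theta_e\cdot x_e)$ with $(-1)^{p_e}$ for uniform $x_e$. If $|y|=|y'|=1$, then $|1+y+y'-yy'|\le|1+y|+|1-y|\le2\sqrt2$. Applying this to each of the $b$ pairs of bits gives $|\beta_e|\le2^{-b/2}$.

Expand the product over the sets $Y$ of edges. The mean of $\prod_{e\in Y}(-1)^{p_e}$ vanishes unless $Y$ meets every cycle evenly. In that case $Y$ is the cut of a vertex set $I$ with $|I|\le m$, and the mean is $\pm(-1)^{u(I)}$, where $u(I)=\sum_{v\in I}u_v$. Thus $H(u)=\sum_Ic_I(-1)^{u(I)}$, and by expansion
\[
\sum_{|I|\ge m/2}|c_I|\le\Lambda\,2^{3m}\,2^{-b\alpha m/4}\le\Lambda4^{-m}.
\]
Let $H_0$ be the sum of the terms with $|I|<m/2$. It is defined for every $u$, including $u=0$.

On vectors supported on the left, $H_0-1$ is a combination of the functions $(-1)^{u(I)}$ for sets $I$ of fewer than $m/2$ left vertices. These functions are orthonormal on the odd vectors supported on the left, and there $|H_0-1|\le\Lambda4^{-m}$. So each coefficient has modulus at most $\Lambda4^{-m}$, and $|H_0(0)-1|\le\Lambda2^{-m}$. The same argument on the right gives $|H_0(0)|\le\Lambda2^{-m}$. Hence $\Lambda\ge2^{m-1}$.
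\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $D=\Omega(m/\log n)=\Omega(s/\log s)$. This proves Theorem~\ref{thm:lower}.

\section{Complexity of problems on doubly represented games}\label{sec:comp}

Recall that $\Gamma$ is \emph{proper} if $\Gamma\subseteq\Gamma^*$ and \emph{strong} if $\Gamma^*\subseteq\Gamma$. It is \emph{complete} if, of any two players, one can always replace the other in a winning coalition.

\begin{theorem}\label{thm:alg}
For games given by valid double representations with unary weights and quotas, the following tasks have Las Vegas algorithms with quasi-polynomial expected running time:
\begin{enumerate}
\item[(a)] computing the exact Banzhaf and Shapley--Shubik indices;
\item[(b)] deciding whether two games are equivalent, and whether a game is proper, strong or complete;
\item[(c)] deciding whether a game is weighted, and finding weights if it is.
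\end{enumerate}
For games promised to be self-dual, a single unary representation, as an intersection or as a union, is enough.
\end{theorem}

\begin{proof}
Build the trees of Theorem~\ref{thm:main}. The coalitions that reach a given leaf, or given leaves of two trees, are described by polylogarithmically many inequalities with quasi-polynomial coefficients. Their vectors of partial sums take quasi-polynomially many values. So dynamic programming over the players counts these coalitions, also with a prescribed size and a prescribed member. It also optimizes any rational linear function over them.

The Shapley--Shubik indices and the Banzhaf swing counts are linear combinations of such counts, which gives (a). To test whether one game is contained in another, check that no coalition reaches a winning leaf of the first tree and a losing leaf of the second. Trees for $\Gamma^*$ and for restrictions of $\Gamma$ are obtained from that of $\Gamma$ by substitution. Players $i$ and $j$ are compared through the restrictions $(x_i,x_j)=(1,0)$ and $(0,1)$. This gives (b).

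For (c), consider the linear system in $(q,w)$ that requires $w\ge0$, $w\cdot x\ge q$ for winning $x$, and $w\cdot x\le q-1$ for losing $x$. Optimizing over each leaf provides a separation oracle, so the ellipsoid method~\cite{GLS} solves the system.

The dual of $[q;w]$ is $[\sum_lw_l-q+1;w]$, and duality exchanges unions and intersections~\cite{FM,KMOS}. So one representation of a self-dual game yields the other.
\end{proof}

With binary weights, the Shapley--Shubik index is \#P-hard already for one \WMG~\cite{DP}. The next observation, a small-weight variant of the hardness results in~\cite{DW,KMOS}, explains the other two hypotheses of Theorem~\ref{thm:alg}. One representation is not enough, and validity has to be promised.

\begin{proposition}
Given a union of \WMG{}s with weights in $\{2,3\}$, it is coNP-hard to decide whether it is weighted. It is coNP-complete to decide whether it equals a given game $[k;1,\dots,1]$.
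\end{proposition}

\begin{proof}
Take an instance of \textsc{Independent Set} with $k\ge2$. Form two disjoint copies of the graph and add all edges between them. The vertices are the players. For each edge, take the \WMG with quota $2k+2$, weight $3$ on the two ends and weight $2$ elsewhere. In the union, a coalition wins iff it has more than $k$ members, or it has exactly $k$ members and contains an edge.

If there is no independent $k$-set, this is the game $[k;1,\dots,1]$. Otherwise each copy contains a losing $k$-set. Exchanging one player between these two sets makes both of them win, so the game is not weighted. Inequivalence is witnessed by a single coalition, so the second problem is in coNP.
\end{proof}

\section{Future work}

The best exponent in Theorem~\ref{thm:main} is unknown, and we have not tried to optimize ours. We also do not know whether the theorem holds when only one of the two representations has small weights, or when each certificate may be an intersection of a few small-weight inequalities. The latter would include rules that nest unions and intersections, like that of the EU Council~\cite{LMS}. Finally, it would be interesting to know whether the lower bound of Theorem~\ref{thm:lower} can be attained by complete simple games.

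\end{document}
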